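# Capacity Theorems for Classes of State-Dependent Cognitive Interference Channels with a Confidential Message

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the cognitive interference channel in which the cognitive encoder knows the primary message and the channel state non-causally, and must hide its own message from the primary receiver. The primary encoder is deterministic, and secrecy is measured by normalized equivocation. We enlarge the achievable region of Bafghi and Seyfe and prove converses for it. The main result concerns Gaussian channels with any numbers of antennas, a Gaussian state, and weak interference at the primary receiver. If the state enters only the cognitive receiver, we determine the whole capacity-equivocation region. If it enters both receivers, we determine the optimal trade-off among the sum rate, the cognitive rate and the equivocation. We also determine the region of every deterministic finite-alphabet channel. For every single-antenna Gaussian channel with a finite-variance state, we determine it to within half a bit in each rate and one bit in equivocation.

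## I. INTRODUCTION

Gel'fand and Pinsker [2] found the capacity of a channel whose state is known in advance at the encoder. Costa [3] showed that an additive Gaussian state then costs no rate. Under a secrecy constraint the state can even help, since it is a source of randomness that the eavesdropper does not fully observe.

Chen and Vinck [4] gave an achievable region for the wiretap channel with state. El-Halabi et al. [5] solved the semi-deterministic case, and approximated the secrecy capacity of the degraded scalar Gaussian channel to within half a bit. Larger inner bounds for a single link appear in [6], [7].

Without secrecy, the state-dependent cognitive interference channel was studied by Somekh-Baruch, Shamai and Verdú [8], who solved the scalar Gaussian channel with weak interference. Related models with state are treated in [9], [10], and constant-gap results without state in [11]. With secrecy but without state, Farsani and Ebrahimpour [12] solved the semi-deterministic channel and the scalar Gaussian channel with weak interference.

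Bafghi and Seyfe [1] combined state and secrecy. Their main theorem is an achievable region. A later paper [13] allows partial state information at the cognitive receiver and gives further bounds. Neither paper shows that its bounds meet, or limits the distance between them.

In this paper we enlarge the region of [1] and prove that the new region is within an explicit gap of the capacity-equivocation region. The gap is zero for deterministic channels. We then prove an exact converse for multi-antenna Gaussian channels with weak interference and a Gaussian state that enters only the cognitive receiver. These channels need not be degraded. The result extends [12, Th. 7] to channels with state and with several antennas. When the state enters both receivers, the same proof gives the optimal trade-off among sum rate, cognitive rate and equivocation.

The code combines Marton's binning [14] with Gel'fand–Pinsker coding, as in [15], and reduces without state to a case of [12, Th. 4]. We analyze it by the method of [16]. Using noisy copies of the outputs as auxiliary variables follows [11], [17]. The Gaussian converse builds on channel enhancement [18], [19] and on the Fisher-information interpolation of [20]. Its new step is an enhancement that handles the precoding cost and the leakage together, and a proof that the enhanced receiver dominates the eavesdropper.

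Section II defines the model, Section III states the results, and Section IV concludes. The proofs are in the Appendices.

## II. CHANNEL MODEL

The channel $P_{Y_1,Y_2|X_1,X_2,S}$ is memoryless and the state sequence $S^n$ is i.i.d. The messages $W_1,W_2$ are uniform on $\mathcal W_1,\mathcal W_2$, and $W_1,W_2,S^n$ are independent. The primary codeword $X_1^n$ is a function of $W_1$. The cognitive encoder draws $X_2^n$, possibly at random, given $(W_1,W_2,S^n)$. Receiver $t$ estimates $W_t$ from $Y_t^n$.

*Definition 1:* A nonnegative triple $(R_1,R_2,R_{e2})$ is achievable if some sequence of codes has $\frac1n\log|\mathcal W_t|\to R_t$, vanishing average error probabilities, and
$$R_{e2}\le\liminf_{n\to\infty}\tfrac1nH(W_2|Y_1^n).$$

*Definition 2:* The capacity-equivocation region $\mathcal C$ is the closure of the set of achievable triples.

The region is convex by time sharing. It depends only on the two marginal channels, so we take $Y_1,Y_2$ conditionally independent given $(X_1,X_2,S)$.

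We consider finite-alphabet channels and the real Gaussian channel
$$Y_t=H_{t1}X_1+H_{t2}X_2+F_tS+N_t,\qquad t=1,2. \tag{1}$$
Here all signals are vectors, the gains are fixed matrices, $N_t\sim\mathcal N(0,I_{d_t})$, and $S$ has finite variance. The power constraints are $\sum_i\|X_{t,i}\|^2\le nP_t$. A noisy observation of the state at a receiver is modeled by extra rows in (1).

*Definition 3:* The channel (1) has *weak interference* if
$$H_{12}^TH_{12}\preceq H_{22}^TH_{22}. \tag{2}$$

Rates are in bits, and $x^+=\max(x,0)$.

## III. MAIN RESULTS: INNER BOUND, OUTER BOUND AND CAPACITY

*Theorem 1:* (achievable region) Fix a distribution
$$P_SP_TP_{U,V,X_2|T,S}P_{Y_1,Y_2|X_1,X_2,S},\qquad X_1\text{ a function of }T. \tag{3}$$
For the channel (1), assume that $\mathbb E\|X_t\|^2\le P_t$ and that the terms below are finite. Then $\mathcal C$ contains every nonnegative triple with
$$\begin{aligned}
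R_1&\le I(T,U;Y_1)-I(U;S|T),\\
R_2&\le I(V;Y_2)-I(V;T,S),\\
R_1+R_2&\le I(T,U;Y_1)-I(U;S|T)+I(V;Y_2)-I(V;T,U,S),\\
R_{e2}&\le\min\{R_2,\ [I(V;Y_2)-I(V;T,U,Y_1)]^+\}.
\end{aligned} \tag{4}$$

*Proof:* See Appendix A. The cognitive encoder selects the sequences $U^n$ and $V^n$ jointly.

*Corollary 1:* The closed convex hull of the regions (4) contains the region of [1, Th. 1], read with the necessary condition $R_{e2}\le R_2$. The inclusion can be strict.

*Proof:* The inclusion follows by taking $T=X_1$. For strictness, let $X_1$ be constant, $S$ a fair bit, $X_2\in\{0,1,2\}$, $Y_1=\mathbb 1\{X_2\ge1\}$ and $Y_2=(B,S)$, where $B=\mathbb 1\{X_2=2\}$. Take $X_2\sim(\frac14,\frac14,\frac12)$ independent of $S$, $U=Y_1$ and $V=Y_2$. Then (4) contains $(\frac12,1,1)$.

The bounds of [1] imply $R_1\le I(U';Y_1)$ and $R_2\le H(B|U')$, with $U'=(U,S)$. The union of these rectangles over all laws of $(U',X_2)$ is convex, and it is closed by the support lemma. At $R_2=1$ we must have $\Pr(Y_1=0|U')\le\frac12$. So $R_1$ is at most the capacity $\log\frac54<\frac12$ of the Z-channel with crossover probability $\frac12$. ∎

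Write $X=(X_1,X_2,S)$, and let $Y_t'$ be a conditionally independent copy of $Y_t$ given $X$. Define
$$\delta_t=\sup_{P_X}I(X;Y_t'|Y_t).$$

*Theorem 2:* (outer bound and gap) Let $\mathcal O$ be the closure of the set of nonnegative triples with
$$\begin{aligned}
R_1&\le I(T;Y_1)+I(X_2;Y_1|T,S),\\
R_2&\le I(X_2;Y_2|T,S),\\
R_1+R_2&\le I(T;Y_1)+I(X_2;Y_1,Y_2|T,S),\\
R_{e2}&\le\min\{R_2,\ I(X_2,S;Y_2|T,Y_1)\}
\end{aligned} \tag{5}$$
for some distribution (3), with $\mathbb E\|X_t\|^2\le P_t$ in the Gaussian case. Then $\mathcal C\subseteq\mathcal O$. Moreover, for every $(R_1,R_2,R_{e2})\in\mathcal O$,
$$\big((R_1-\delta_1)^+,\ (R_2-\delta_2)^+,\ (R_{e2}-\delta_1-\delta_2)^+\big)\in\mathcal C. \tag{6}$$

*Proof:* See Appendix B.

*Corollary 2:* If the alphabets are finite and both outputs are functions of $(X_1,X_2,S)$, then $\delta_1=\delta_2=0$ and $\mathcal C=\mathcal O$.

*Corollary 3:* For every channel (1), $\delta_t\le h(N_t'-N_t)-h(N_t)=d_t/2$. With single receive antennas, (5) therefore gives $\mathcal C$ to within $(\frac12,\frac12,1)$ bits, for all gains and all finite-variance states.

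*Remark 1:* The outer bound stated in [1, Th. 2] does not hold in general. Let $X_2$ be binary, $S$ a fair bit, $Y_1=X_2$ and $Y_2=(X_2,S)$. Inequality (15) of [1] forces $R_{e2}=0$, whereas Corollary 2 gives $(0,1,1)\in\mathcal C$.

We now state the exact Gaussian result. Let $S\sim\mathcal N(0,Q)$ with $Q\succ0$, and put
$$H_t=[H_{t1}\ \ H_{t2}],\qquad L_t=[H_{t2}\ \ F_t],\qquad \phi_t(K)=\tfrac12\log\det(I+L_tKL_t^T).$$
Matrices indexed by $(X_2,S)$ have blocks $XX$, $XS$, $SX$ and $SS$.

Let $C\succeq0$ be indexed by $(X_1,X_2)$, and let $K,K'$ be indexed by $(X_2,S)$. Call $(C,K,K')$ *admissible* if
$$0\preceq K'\preceq K,\quad K_{SS}=Q,\quad K'_{SS}\succ0,\quad \operatorname{tr}C_{11}\le P_1,\quad \operatorname{tr}(C_{22}+K_{XX})\le P_2 .$$
For such a choice, define
$$\begin{aligned}
\rho_1&=\tfrac12\log\det(I+H_1CH_1^T+L_1KL_1^T)-\phi_1(K),\\
\rho_2&=\phi_2(K)-\phi_2(K')-\tfrac12\log\frac{\det Q}{\det K'_{SS}},\\
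\rho_e&=\phi_2(K)-\phi_2(K')-\phi_1(K)+\phi_1(K').
\end{aligned} \tag{7}$$
Let $\mathcal G\subset\mathbb R^3$ be the closed convex hull of the triples that are coordinatewise at most some $(\rho_1,\rho_2,\rho_e)$. Let
$$\mathcal G_+=\{(R_1,R_2,R_{e2})\in\mathcal G:\ R_1\ge0,\ 0\le R_{e2}\le R_2\}.$$

*Theorem 3:* (Gaussian capacity) Consider the channel (1) with weak interference and $S\sim\mathcal N(0,Q)$, $Q\succ0$.

(a) $\mathcal G_+\subseteq\mathcal C$.

(b) If $F_1=0$, then $\mathcal C=\mathcal G_+$.

(c) For arbitrary $F_1$ and every $(R_1,R_2,R_{e2})\in\mathcal C$, there is $g\in[0,R_1]$ with $(R_1-g,R_2+g,R_{e2})\in\mathcal G_+$. Hence every nondecreasing function of $(R_1+R_2,R_2,R_{e2})$ has the same supremum on $\mathcal C$ as on $\mathcal G_+$.

*Proof:* See Appendix C. From a given code we extract a matrix $K$. We then replace the cognitive receiver by a stronger one that dominates the primary receiver and has the same optimal Gaussian value for this $K$.

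*Remark 2:* Part (c) gives the secrecy capacity of the cognitive link, $\max\{R:(0,R,R)\in\mathcal G_+\}$, for all state gains and antenna numbers under (2). This includes the channel approximated in [5].

*Corollary 4:* Let $Y_1=X_1+aX_2+N_1$ and $Y_2=bX_1+X_2+S+N_2$ be scalar, with $|a|\le1$, $P_2>0$ and $S\sim\mathcal N(0,Q)$, $Q>0$. Every rate pair achievable without secrecy is achievable with $R_{e2}=R_2$ if and only if
$$Q\ge\frac{a^2(1+P_2)^2}{1+a^2P_2}. \tag{8}$$

*Proof:* See Appendix C, part E.

## IV. CONCLUSIONS

The region of [1] was enlarged, and the new region was shown to be optimal for deterministic channels. With time sharing, it is also optimal for multi-antenna Gaussian channels with weak interference and a Gaussian state at the cognitive receiver only. If the state also reaches the primary receiver, Theorem 3 determines only the part of the boundary described in (c). For the remaining channels we prove the gap (6), not equality. We do not claim that (4) contains the layered inner bounds of [6], [7], [13] on every channel.

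## APPENDIX A: PROOF OF THEOREM 1

We use the following form of the random binning lemma of [16].

*Lemma 1:* Let $(U_i,V_i,Z_i)$ be i.i.d., with $U,V$ finite and $Z$ arbitrary. Give the sequences $u^n$ and $v^n$ independent uniform labels of rates $\sigma_1$ and $\sigma_2$. Suppose
$$\sigma_1<H(U|Z),\qquad\sigma_2<H(V|Z),\qquad\sigma_1+\sigma_2<H(U,V|Z).$$
Then the labels of $(U^n,V^n)$ are asymptotically uniform and independent of $Z^n$, in expected total variation. The same holds for one variable under its single condition.

*Proof:* For small $\eta>0$, keep only the pairs with
$$p(u^n|z^n)\le2^{-n(\sigma_1+\eta)},\quad p(v^n|z^n)\le2^{-n(\sigma_2+\eta)},\quad p(u^n,v^n|z^n)\le2^{-n(\sigma_1+\sigma_2+\eta)}.$$
By the law of large numbers, the discarded probability tends to zero. Given $z^n$, the kept mass on a label pair has the same mean for every label pair. Its variance is at most $3\cdot2^{-n\eta}2^{-2n(\sigma_1+\sigma_2)}$, where the three terms come from pairs sharing $u^n$, sharing $v^n$, or sharing both. The standard deviations therefore sum to at most $\sqrt3\,2^{-n\eta/2}$. ∎

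### A. Code Generation:

Put $R_{11}=\min\{R_1,I(T;Y_1)\}$ and $R_{12}=R_1-R_{11}$. If $R_{12}=0$, replace $U$ by a constant. If $R_2=0$, replace $V$ by a constant. The triple still satisfies (4). A constant variable gets no label, and the conditions on its label are omitted.

Since $\mathcal C$ is closed, we may scale all rates down slightly. We may then replace $U,V$ by fine finite quantizations, because each mutual information converges under refinement. By (4), there are $\kappa_1>H(U|T,Y_1)$ and $\kappa_2>H(V|Y_2)$ with
$$\begin{gathered}
R_{12}+\kappa_1<H(U|T,S),\qquad R_2+\kappa_2<H(V|T,S),\\
R_{12}+R_2+\kappa_1+\kappa_2<H(U,V|T,S),
\end{gathered} \tag{9}$$
and, if $R_{e2}>0$,
$$R_{e2}+\kappa_2<H(V|T,U,Y_1). \tag{10}$$

Split $W_1=(W_{11},W_{12})$ with rates $R_{11},R_{12}$, and let $W_{2s}$ be a part of $W_2$ of rate $R_{e2}$. Draw codewords $T^n(w_{11})$ i.i.d. from $P_T$. Label each $u^n$ at random by a pair $(w_{12},b_1)$ and each $v^n$ by a pair $(w_2,b_2)$, where $b_t$ has rate $\kappa_t$.

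### B. Encoding:

In the *ideal* system, $W_{11}$ is uniform, and all other sequences are drawn memorylessly from (3) given $T^n(W_{11})$. The variables $(W_{12},B_1,W_2,B_2)$ are the resulting labels.

In the *actual* system, the messages and $B_1,B_2$ are independent, uniform and independent of $S^n$. All terminals know $B_1,B_2$. Encoder 1 computes $X_1^n$ from $T^n(W_{11})$. Encoder 2 samples $(U^n,V^n,X_2^n)$ from the ideal conditional law given $(W_1,W_2,B_1,B_2,S^n)$, and acts arbitrarily where that law is undefined.

By (9) and Lemma 1 with $Z=(T,S)$, the expected total variation between the two systems tends to zero.

### C. Decoding:

Receiver 1 decodes $W_{11}$ for the channel $P_{Y_1|T}$. It then recovers $U^n$ from $(T^n,Y_1^n,B_1)$ by Slepian–Wolf decoding. Receiver 2 recovers $V^n$ from $(Y_2^n,B_2)$ in the same way. The labels give $W_{12}$ and $W_2$.

### D. Error Computation:

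In the ideal system the errors vanish on average, by the channel coding and Slepian–Wolf theorems and the choice of $R_{11},\kappa_1,\kappa_2$. In the Gaussian case, the energy of $X_t^n$ exceeds $n(1+\eta)P_t$ with vanishing probability. Both facts carry over to the actual system.

Each encoder replaces an over-energy codeword by zero, which changes the joint law by $o(1)$. It then appends $\lceil\eta n\rceil$ zeros to meet the power constraint. The rate loss vanishes with $\eta$.

### E. Equivocation Computation:

Assume $R_{e2}>0$. By (10) and Lemma 1, in the ideal system $(W_{2s},B_2)$ is asymptotically uniform and independent of $(W_{11},U^n,Y_1^n)$. Since $B_1$ is a function of $U^n$, in the actual system $W_{2s}$ is asymptotically independent of $(B_1,B_2,Y_1^n)$.

Fix a codebook, labels and values of $B_1,B_2$ for which both the error probabilities and the distance $\tau_n$ between $P_{W_{2s},Y_1^n}$ and $P_{W_{2s}}P_{Y_1^n}$ tend to zero. The continuity bound for entropy gives
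$$H(W_2|Y_1^n)\ge H(W_{2s}|Y_1^n)\ge(1-\tau_n)nR_{e2}-O(1).\qquad∎$$

## APPENDIX B: PROOF OF THEOREM 2

### A. Outer Bound:

Let $J$ be a uniform time index. Take $T=(J,X_{1,J})$, and evaluate the other variables at time $J$. Then $T$ is independent of $S$.

Fano's inequality and the independence of $W_1,W_2,S^n$ give, up to $o(n)$,
$$nR_1\le I(X_1^n;Y_1^n)+I(W_1;Y_1^n|X_1^n,S^n),\qquad nR_2\le I(W_2;Y_2^n|W_1,S^n).$$
Put $\Xi=I(X_1^n;Y_1^n)+I(X_2^n;Y_1^n|X_1^n,S^n)$. By the chain rule and data processing, again up to $o(n)$,
$$\begin{gathered}
nR_1\le\Xi,\qquad nR_2\le I(X_2^n;Y_2^n|X_1^n,S^n),\\
n(R_1+R_2)\le\Xi+I(X_2^n;Y_2^n|X_1^n,S^n,Y_1^n).
\end{gathered}$$
Since $S^n$ is i.i.d. and independent of $X_1^n$,
$$\begin{aligned}
\Xi&=I(X^n;Y_1^n)-I(S^n;Y_1^n|X_1^n)\\
&\le\sum_i\big[I(X_i;Y_{1,i})-I(S_i;Y_{1,i}|X_{1,i})\big]\le n\big[I(T;Y_1)+I(X_2;Y_1|T,S)\big],
\end{aligned}$$
where $X_i$ stands for $(X_{1,i},X_{2,i},S_i)$. By memorylessness, the other two terms are at most $nI(X_2;Y_2|T,S)$ and $nI(X_2;Y_2|T,S,Y_1)$.

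Finally, Fano's inequality at both receivers gives
$$H(W_2|Y_1^n)\le I(W_2;Y_2^n|W_1,Y_1^n)+o(n)\le nI(X_2,S;Y_2|T,Y_1)+o(n).$$

### B. Gap:

In Theorem 1 take $U=Y_1'$ and $V=Y_2'$, with all four outputs conditionally independent given $(X,T)$. Then
$$I(U;Y_1|T)=I(U;X|T)-I(U;X|T,Y_1)\ge I(X;Y_1|T)-\delta_1 ,$$
and $I(U;S|T)=I(Y_1;S|T)$. So the first bound of (4) is within $\delta_1$ of the first bound of (5).

Similarly $I(V;Y_2)\ge I(V;X)-\delta_2$. For each $Z\in\{(T,S),(T,U,S),(T,U,Y_1)\}$, the Markov chain $V-X-Z$ then gives
$$I(V;Y_2)-I(V;Z)\ge I(V;X|Z)-\delta_2 .$$
For the first two choices, $I(V;X|Z)$ equals $I(X_2;Y_2|T,S)$ and $I(X_2;Y_2|T,S,Y_1)$. For the third,
$$I(V;X|T,U,Y_1)\ge I(V;X|T,Y_1)-I(U;X|T,Y_1)\ge I(X_2,S;Y_2|T,Y_1)-\delta_1 .$$
This proves (6) when $R_1\ge\delta_1$ and $R_2\ge\delta_2$. If $R_1<\delta_1$, take $U$ constant instead. If $R_2<\delta_2$, take $V$ constant. ∎

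## APPENDIX C: PROOF OF THEOREM 3

Logarithms in this appendix are natural.

### A. Achievability:

Take independent zero-mean Gaussian vectors $T=(X_1,X_2')$, $\xi_1$ and $\xi_2$, with covariances $C$, $K-K'$ and $K'$. Put $(X_2'',S)=\xi_1+\xi_2$ and $X_2=X_2'+X_2''$. Let $U$ be constant.

Write $\tilde Y=Y_2-H_2T$ and $\mathbb E[\xi_1|\tilde Y]=D\tilde Y$. Following [3], set $V=\xi_1+DH_2T$. Then $V-DY_2=\xi_1-D\tilde Y$ is independent of $(T,Y_2)$, so $I(V;T|Y_2)=0$. Hence $I(T;Y_1)=\rho_1$ and
$$\begin{aligned}
I(V;Y_2)-I(V;T,S)&=I(\xi_1;Y_2|T)-I(\xi_1;S)=\rho_2,\\
I(V;Y_2)-I(V;T,Y_1)&=I(\xi_1;Y_2|T)-I(\xi_1;Y_1|T)=\rho_e .
\end{aligned}$$
Apply Theorem 1 to blocks of channel uses, with independent admissible choices in the different positions. This realizes all rational averages of the triples (7). Taking limits gives the points of $\mathcal G_+$ with $R_2>0$, and a constant $V$ gives those with $R_2=0$. This proves (a).

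### B. Preliminaries for the Converse:

For $P\succeq0$, put $\Psi_P(A)=A(I+PA)^{-1}$. This maps the positive semidefinite cone bijectively onto $\{G\succeq0:P^{1/2}GP^{1/2}\prec I\}$, with inverse $G\mapsto G(I-PG)^{-1}$. Both maps preserve the order, because their domains are convex and their differentials are congruences. Also,
$$\det\big(I+\Psi_P(A)(P'-P)\big)=\frac{\det(I+AP')}{\det(I+AP)} . \tag{11}$$

Fix a code and put $\xi_i=(X_{2,i},S_i)$. For $A\succeq0$, let $Y_A^n$ be the observation $A^{1/2}\xi_i+N_i$, $i=1,\dots,n$, with fresh standard Gaussian noise. For $W=W_1$ or $W=(W_1,W_2)$, define
$$I_W(A)=\tfrac1nI(\xi^n;Y_A^n|W),\qquad \Sigma_W(A)=\tfrac1n\sum_i\mathbb E\operatorname{Cov}(\xi_i|Y_A^n,W).$$
By sufficiency, $Y_{A+B}^n$ is equivalent to the pair $(Y_A^n,Y_B^n)$ with independent noises. Given $W_1$, the output $Y_t^n$ is equivalent to $Y_{A_t}^n$, where $A_t=L_t^TL_t$. For a Gaussian input of covariance $K$, the posterior covariance would be $\Psi_A(K)$.

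The next lemma collects two standard estimates; compare [20].

*Lemma 2:* If $A,A'\succeq0$, and $A'\succeq A$ or $A'\preceq A$, then
$$I_W(A')-I_W(A)\le\tfrac12\log\det\big(I+\Sigma_W(A)(A'-A)\big). \tag{12}$$

*Proof:* Write $\Sigma=\Sigma_W(A)$. If $B=A'-A\succeq0$, the left side is $\frac1nI(\xi^n;Y_B^n|Y_A^n,W)$, and (12) is the Gaussian maximum-entropy bound.

If $B=A-A'\succeq0$, the left side is $\frac1n[h(N^n)-h(Y_B^n|Y_{A'}^n,W)]$. We use Stam's inequality [21]: a vector with a smooth density and Fisher information matrix $\mathsf J$ has entropy at least $\frac12\log\det(2\pi e\,\mathsf J^{-1})$. Apply it to $Y_B^n$ given $(Y_{A'}^n,W)$.

The score is minus the posterior mean of the noise. So the diagonal blocks of $\mathsf J$, averaged over time and over the conditioning, equal $I-B^{1/2}\Sigma B^{1/2}$. In particular this matrix is positive definite. Fischer's determinant inequality and the concavity of $\log\det$ give (12). ∎

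From now on $W=(W_1,W_2)$. Define
$$\begin{aligned}
r_1&=\tfrac1nI(W_1;Y_1^n),\\
r_2&=\tfrac1nI(W_2;Y_2^n|W_1)=I_{W_1}(A_2)-I_W(A_2),\\
r_e&=r_2-\tfrac1nI(W_2;Y_1^n|W_1)=r_2-I_{W_1}(A_1)+I_W(A_1).
\end{aligned}$$
Fano's inequality gives $R_t\le r_t+o(1)$ and
$$H(W_2|Y_1^n)\le H(W_2)-I(W_2;Y_1^n|W_1)+o(n)\le nr_e+o(n).$$
Hence $R_{e2}\le r_e+o(1)$.

### C. The Enhanced Receiver:

*Lemma 3:* Assume (2). Let $K\succeq0$ satisfy $K_{SS}=Q$ and $\Sigma_{W_1}(A_1)\preceq\Psi_{A_1}(K)$. Put $g=\phi_1(K)-I_{W_1}(A_1)$. Then, for $0<\theta<1$,
$$\theta(r_2+g)+(1-\theta)r_e\le\max_{0\preceq K'\preceq K,\ K'_{SS}\succ0}\big[\theta\rho_2+(1-\theta)\rho_e\big]. \tag{13}$$

*Proof:* We prove (13) for every $K\succ0$ with $\Sigma_{W_1}(A_1)\preceq\Psi_{A_1}(K)$, keeping the formulas (7) but not requiring $K_{SS}=Q$. The lemma follows by applying this to $K+\epsilon I$ and taking a convergent subsequence of maximizers as $\epsilon\to0$. Maximizers exist, and keep $\det K'_{SS}$ away from zero, because the objective tends to $-\infty$ as $\det K'_{SS}\to0$.

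*Step 1: construction.* Let $K'$ be a maximizer. Put $G_t=\Psi_{K'}(A_t)$ and $G_S=\operatorname{diag}(0,(K'_{SS})^{-1})$. The feasible set is convex and has interior points. So the first-order conditions give $M,\Lambda\succeq0$ with $MK'=0$, $\Lambda(K-K')=0$ and
$$G_+:=G_2+\Lambda=\theta G_S+(1-\theta)G_1+M. \tag{14}$$
The matrix $K'^{1/2}G_SK'^{1/2}$ is a projection, and $K'^{1/2}G_1K'^{1/2}\prec I$. Since $\theta<1$, it follows that $K'^{1/2}G_+K'^{1/2}\prec I$. Therefore $G_+=\Psi_{K'}(A_+)$ for some $A_+\succeq A_2$.

Put $\phi_+(\cdot)=\frac12\log\det(I+\,\cdot\,A_+)$. By (11) and $\Lambda(K-K')=0$,
$$\phi_+(K)-\phi_+(K')=\phi_2(K)-\phi_2(K'). \tag{15}$$

*Step 2: the enhanced receiver dominates the eavesdropper.* For $A\succeq0$,
$$x^T\Psi_{K'}(A)x=\min_{x=K'z+w}\big(z^TK'z+w^TAw\big), \tag{16}$$
and the minimum is attained when $z=Aw$.

Take any $w$ with zero $S$-part, and put $z=A_+w$ and $x=K'z+w$. Then
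$$\begin{aligned}
x^TG_+x&=z^TK'z+w^TA_+w, & x^TG_Sx&\le z^TK'z,\\
x^TG_1x&\le z^TK'z+w^TA_1w, & x^TMx&=w^TMw .
\end{aligned}$$
Substituting in (14) gives $M_{XX}\succeq A_{+,XX}-(1-\theta)A_{1,XX}$. Condition (2) says $A_{1,XX}\preceq A_{2,XX}$, and $A_{2,XX}\preceq A_{+,XX}$. Hence $M_{XX}\succeq\theta A_{+,XX}$.

Define $\Pi=[\,I\ \ {-K'_{XS}}(K'_{SS})^{-1}]$ and $\Theta=\Pi^TA_{+,XX}\Pi$. An arbitrary $x$ decomposes as $x=K'z+w$ with $z=G_Sx$ and $w=(\Pi x,0)$. For this decomposition, $z^TK'z=x^TG_Sx$ and $x^TMx=w^TMw$. Consequently
$$M\succeq\theta\Theta,\qquad \Theta K'=0,\qquad G_1\preceq G_S+\Theta . \tag{17}$$
The second relation follows from the first and $MK'=0$. The third follows from (16) and $A_{1,XX}\preceq A_{+,XX}$.

By (14) and (17), $G_+\succeq\theta(G_S+\Theta)+(1-\theta)G_1\succeq G_1$. Thus $B:=A_+-A_1\succeq0$.

*Step 3: a concave maximization.* The function
$$f(\Sigma)=\tfrac\theta2\log\det\Sigma_{SS}+\tfrac{1-\theta}2\log\det(I-B^{1/2}\Sigma B^{1/2})$$
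is concave on the set of $\Sigma\succeq0$ for which both arguments are positive definite. We claim that $\Sigma'=\Psi_{A_+}(K')$ maximizes it.

For $Z\succeq0$ with $Z_{SS}\succ0$, let $\Delta(Z)=Z_{XX}-Z_{XS}Z_{SS}^{-1}Z_{SX}$. For a Gaussian $\xi=(X_2,S)$ of covariance $Z$, we have $I(S;Y_{A_+})=I(\xi;Y_{A_+})-I(X_2;Y_{A_+}|S)$. Together with (11), this gives
$$f(\Psi_{A_+}(Z))=\tfrac\theta2\log\det Z_{SS}+(1-\theta)\phi_1(Z)-\phi_+(Z)+\tfrac\theta2\log\det\big(I+\Delta(Z)A_{+,XX}\big). \tag{18}$$

At $Z=K'$ we have $\Delta=\Pi K'\Pi^T$ and $d\Delta=\Pi\,dZ\,\Pi^T$. Since $\Pi^T$ is injective, $\Theta K'=0$ gives $A_{+,XX}\Delta(K')=0$. So the last term of (18) vanishes at $K'$, and its gradient there is $\theta\Theta/2$. By (14), the gradient of the whole right side is $(\theta\Theta-M)/2$.

Both sides of (18) are smooth near $K'$ and agree on the nearby positive definite matrices, so their gradients agree at $K'$. The differential of $\Psi_{A_+}$ at $K'$ is $dZ\mapsto\Gamma^{-1}dZ\,\Gamma^{-T}$, where $\Gamma=I+K'A_+$. Therefore
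$$\nabla f(\Sigma')=\tfrac12\Gamma^T(\theta\Theta-M)\Gamma\preceq0 .$$
Since $\Gamma\Sigma'=K'$, we also have $\nabla f(\Sigma')\Sigma'=0$. Thus $\operatorname{tr}[\nabla f(\Sigma')(\Sigma-\Sigma')]\le0$ for all $\Sigma\succeq0$. By concavity,
$$f(\Sigma)\le f(\Sigma')=\tfrac\theta2\log\det K'_{SS}+(1-\theta)\phi_1(K')-\phi_+(K'). \tag{19}$$

*Step 4: the bound for the code.* Since $A_+\succeq A_2$, data processing gives $r_2\le I_{W_1}(A_+)-I_W(A_+)$. Hence
$$\begin{aligned}
\theta r_2+(1-\theta)r_e\le{}&\big[I_{W_1}(A_+)-I_{W_1}(A_1)\big]+\theta I_{W_1}(A_1)\\
&+(1-\theta)\big[I_W(A_1)-I_W(A_+)\big]-\theta I_W(A_+).
\end{aligned} \tag{20}$$

By Lemma 2, the hypothesis on $K$, $B\succeq0$ and (11), the first bracket is at most $\phi_+(K)-\phi_1(K)$. The next term equals $\theta(\phi_1(K)-g)$.

For the second line, let $\Sigma=\Sigma_W(A_+)$. The state is Gaussian and independent of $W$, so
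$$-I_W(A_+)\le-\tfrac1nI(S^n;Y_{A_+}^n|W)\le\tfrac12\log\det\Sigma_{SS}-\tfrac12\log\det Q .$$
With Lemma 2, the second line of (20) is therefore at most $f(\Sigma)-\frac\theta2\log\det Q$.

Adding these bounds and using (19) and (15) gives
$$\theta r_2+(1-\theta)r_e\le\theta\rho_2+(1-\theta)\rho_e-\theta g .\qquad∎$$

For fixed $K$, both $\rho_2$ and $\rho_e$ are bounded above. So (13) extends by convexity to $\theta\in\{0,1\}$, with a supremum in place of the maximum. By the separating hyperplane theorem, for every $C\succeq0$ that meets the power constraints together with $K$,
$$(\rho_1,\ r_2+g,\ r_e)\in\mathcal G . \tag{21}$$

### D. Choice of the Matrices:

Let $K_1=\frac1n\sum_i\mathbb E\operatorname{Cov}(\xi_i|W_1)$. Let $C_1$ be the time-averaged second-moment matrix of $(X_{1,i},\mathbb E[X_{2,i}|W_1])$. Then $K_{1,SS}=Q$, and $(C_1,K_1)$ meets the power constraints.

Using the same linear estimator at every time gives $\Sigma_{W_1}(A_1)\preceq\Psi_{A_1}(K_1)$. The maximum-entropy bound gives $I_{W_1}(A_1)\le\phi_1(K_1)$ and
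$$r_1\le\tfrac12\log\det(I+H_1C_1H_1^T+L_1K_1L_1^T)-I_{W_1}(A_1). \tag{22}$$

*Proof of (c).* Take $(C,K)=(C_1,K_1)$. Then $g\ge0$, and (22) gives $\rho_1\ge(r_1-g)^+$. Put $g_n=\min\{g,R_1\}$. By (21), the triple $(R_1-g_n,R_2+g_n,R_{e2})$ is within $o(1)$ of $\mathcal G$. A convergent subsequence of $g_n$ proves (c) for achievable triples, and the same compactness argument extends it to their closure.

*Proof of (b).* Define $K_0$ by $\Psi_{A_1}(K_0)=\Sigma_{W_1}(A_1)$. Then $0\preceq K_0\preceq K_1$. Lemma 2 with $A=A_1$ and $A'=0$, together with (11), gives
$$\phi_1(K_0)\le I_{W_1}(A_1)\le\phi_1(K_1).$$
So some $K_*$ on the segment from $K_0$ to $K_1$ has $\phi_1(K_*)=I_{W_1}(A_1)$. Set
$$K=K_*+\operatorname{diag}(0,\ Q-K_{*,SS}),\qquad C=C_1+\operatorname{diag}(0,\ K_{1,XX}-K_{*,XX}).$$
Both added blocks are positive semidefinite, $K_{SS}=Q$, and the powers are unchanged. Since $K\succeq K_0$, Lemma 3 applies.

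Because $F_1=0$, the matrix $L_1KL_1^T$ depends only on $K_{XX}$. Hence $\phi_1(K)=\phi_1(K_*)$, so $g=0$. Also
$$H_1CH_1^T+L_1KL_1^T=H_1C_1H_1^T+L_1K_1L_1^T,$$
so (22) reads $r_1\le\rho_1$. By (21), $(r_1,r_2,r_e)\in\mathcal G$. Letting $n\to\infty$ gives $\mathcal C\subseteq\mathcal G_+$. ∎

### E. Proof of Corollary 4:

For an admissible choice put $p=K_{XX}$. The rate $\rho_1$ depends only on $C$ and $p$. In the notation of part A,
$$\rho_2=I(X_2'';\tilde Y|S)-I(X_2'';\tilde Y|\xi_1,S)-I(\xi_1;S|\tilde Y)\le\tfrac12\log(1+p).$$
For $p>0$, equality forces $K=\operatorname{diag}(p,Q)$. It also forces $\Psi_{A_2}(K')\preceq\Psi_{A_2}(K)$ to have rank one and the same $SS$ entry as $\Psi_{A_2}(K)$. These conditions determine $K'$. They are met by Costa's choice, in which $K'$ is the covariance of $(X_2'',S)$ given $X_2''+\frac p{1+p}S$. For that choice,
$$\rho_e=\tfrac12\log\Big(\frac{pQ}{1+p}+\frac{1+p}{1+a^2p}\Big).$$
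So $\rho_e\ge\rho_2$ exactly when $Q\ge a^2(1+p)^2/(1+a^2p)$. This threshold is nondecreasing in $p$.

Suppose (8) holds. Replace each admissible choice by Costa's choice with the same $C$ and $p$, taking $K'=K$ if $p=0$. This lowers neither rate and gives $\rho_e\ge\rho_2$. Sufficiency now follows from Theorem 3(b).

Conversely, take $R_2=\frac12\log(1+P_2)$. By compactness, mixtures of admissible choices whose average $\rho_2$ approaches this value concentrate at Costa's choice with $p=P_2$. Since $\rho_e$ is bounded and continuous, $R_{e2}=R_2$ requires (8). ∎

## REFERENCES

[1] H. G. Bafghi and B. Seyfe, "On the secrecy of the cognitive interference channel with channel state," arXiv:1208.4469, 2012.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, 1980.

[3] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, 1983.

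[4] Y. Chen and A. J. H. Vinck, "Wiretap channel with side information," *IEEE Trans. Inf. Theory*, vol. 54, no. 1, 2008.

[5] M. El-Halabi, T. Liu, C. Georghiades, and S. Shamai, "Secret writing on dirty paper: A deterministic view," arXiv:1101.1688, 2011.

[6] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Wiretap channels with random states non-causally available at the encoder," arXiv:1608.00743, 2016.

[7] A. Bunin, Z. Goldfeld, H. H. Permuter, S. Shamai, P. Cuff, and P. Piantanida, "Key and message semantic-security over state-dependent channels," arXiv:1708.04283, 2017.

[8] A. Somekh-Baruch, S. Shamai, and S. Verdú, "Cognitive interference channels with state information," in *Proc. IEEE ISIT*, 2008.

[9] R. Duan and Y. Liang, "Bounds and capacity theorems for cognitive interference channels with state," arXiv:1207.0016, 2012.

[10] A. Lapidoth and L. Wang, "The state-dependent semideterministic broadcast channel," arXiv:1111.1144, 2011.

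[11] S. Rini, D. Tuninetti, and N. Devroye, "The capacity of the semi-deterministic cognitive interference channel and its application to constant gap results for the Gaussian channel," arXiv:1009.3083, 2010.

[12] R. K. Farsani and R. Ebrahimpour, "Capacity theorems for the cognitive radio channel with confidential messages," arXiv:1207.5040, 2012.

[13] H. G. Bafghi, B. Seyfe, M. Mirmohseni, and M. R. Aref, "On the secrecy of the cognitive interference channel with partial channel states," arXiv:1511.07168, 2015.

[14] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 3, 1979.

[15] Y. Steinberg and S. Shamai, "Achievable rates for the broadcast channel with states known at the transmitter," in *Proc. IEEE ISIT*, 2005.

[16] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

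[17] S. H. Lim, K. T. Kim, and Y.-H. Kim, "Distributed decode–forward for relay networks," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[18] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, 2006.

[19] T. Liu and S. Shamai, "A note on the secrecy capacity of the multiple-antenna wiretap channel," *IEEE Trans. Inf. Theory*, vol. 55, no. 6, 2009.

[20] E. Ekrem and S. Ulukus, "The secrecy capacity region of the Gaussian MIMO multi-receiver wiretap channel," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[21] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, no. 6, 1991.
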